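\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cf}{\mathbf{1}}
\newcommand{\epU}{\mathbf{U}}
\DeclareMathOperator{\osc}{osc}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the uniform central limit theorem\\ for reliability tests with small lead time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability of a forecasting system can be tested at all forecast values at once, by adding up the forecast errors in increasing order of the forecasts.
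\citet{broecker} justified such tests through a uniform central limit theorem.
A short proof of that theorem is presented, in which tightness follows from the orthogonality of martingale differences and an elementary lemma about merging point masses.
Moments of order larger than four are replaced by a second moment with a logarithmic factor.
The original statement involves conditional densities with respect to an arbitrary sigma finite measure, and an example shows that it is false in this generality.
The new proof covers all finite measures, as well as every sigma finite case in which the original argument applies.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Forecasts are reliable if their errors average to zero whatever value has been forecast.
This suggests summing the errors over all occasions on which the forecast lay below some threshold, and checking that the sum is small for every threshold simultaneously.
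\citet{broecker} developed tests of this kind for probability, mean, and quantile forecasts issued one step ahead.
They rest on the theorem in Appendix~A of that paper,\footnote{All references are to the arXiv version of December 2020.} according to which the normalised sum, as a function of the threshold, converges to a time-changed Wiener process.

The difficult part of this theorem is tightness.
Br\"ocker's proof, modelled on Lemma~3.1 of \citet{koul}, verifies a moment criterion for the Skorokhod space.
It expands a fourfold sum and estimates the surviving terms with the inequalities of Burkholder and H\"older, by way of conditional moment kernels and four auxiliary control functions.
Related results include those of \citet{escanciano}, who treats non-Markovian data under a smoothness condition, and of \citet{tsukuda}, who avoid such conditions by working in a weaker, Hilbert space topology.
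For binary events, \citet{qiao} study the supremum of the same sums under the name of step calibration error, and obtain upper bounds when the forecasts have bounded conditional densities.

The purpose of this paper is to give a simpler proof.
Tightness will follow from two short lemmas, both proved in full.
No tightness criterion for the Skorokhod space is used, nor any maximal or moment inequality for martingales.
Two ideas are inherited from earlier work.
Controlling a path through the smaller of two adjacent increments goes back to \citet{chentsov}, and Lemma~\ref{lem:merge} is a pathwise form of the chaining argument behind that method \citep[see][Sec.~10]{billingsley99}.
That a single observation cannot contribute to both increments is also exploited by \citet{koul} and \citet{broecker}.
The simplification comes from separating even and odd times and then truncating a \emph{predictable} quantity, at a height that depends on the scale.

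The statement of the theorem needs one correction.
It allows any sigma finite reference measure without atoms, and its proof asserts that a certain function $L_1$ is then bounded.
This does not follow from the stated assumptions, and the conclusion can in fact fail.
We prove the full conclusion whenever the reference measure is finite, and also whenever $L_1$ is bounded.

Section~\ref{sec:reliability} fixes notation, and Section~\ref{sec:methodology} states the results and explains the method.
The counterexample is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.
The proof of the uniform central limit theorem is in Appendix~\ref{apx:uclt}, which can be read directly after Section~\ref{sec:methodology}.

\section{Reliability and cumulative forecast errors}
\label{sec:reliability}

Let $f_k$ be a real valued forecast for the verification $Y_k$, where $k \in \Z$.
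The forecast error is $\phi_k := Y_k - f_k$ for probability and mean forecasts, and $\phi_k := \cf\{Y_k \leq f_k\} - \alpha$ for forecasts of the $\alpha$--quantile.
At unit lead time, the earlier errors are known when a forecast is issued, so we put
\[
\cF_k := \sigma\{(\phi_l, f_{l+1}),\ l \leq k\}.
\]
Note that $f_k$ is $\cF_{k-1}$--measurable.
For all three types of forecast, the reliability hypothesis of \citet{broecker} gives $\E(\phi_k | \cF_{k-1}) = 0$.
The particular form of the real random variables $\phi_k$ plays no further role.
The cumulative error and its variance are
\[
\epU_n(\zeta) := \frac{1}{\sqrt{n}} \sum_{k=1}^n \phi_k \cf\{f_k \leq \zeta\},
\qquad
G(\zeta) := \E(\phi_1^2 \cf\{f_1 \leq \zeta\}),
\qquad \zeta \in \R.
\]
We write $W$ for the standard Wiener process, $a \wedge b$ for the minimum of $a$ and $b$, and $\delta_x$ for the unit mass at $x$.

\section{Methodology and main results}
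\label{sec:methodology}

The structural assumptions are those of \citet{broecker}.

\begin{assumption}
\label{ass}
\leavevmode
\begin{enumerate}
\item The sequence $(\phi_k, f_k)_{k \in \Z}$ is stationary and ergodic.
\item $\E(\phi_k | \cF_{k-1}) = 0$ for all $k$.
\item Given $\cF_{-1}$, the forecast $f_1$ has a $\mathcal{B}_{\R} \otimes \cF_{-1}$--measurable conditional density $p(x, \omega)$ with respect to an atomless, sigma finite measure $\lambda$ on $\R$.
\end{enumerate}
\end{assumption}

Let $p_1 := p(f_1, \omega)$ and let $p_k$ be its time shift, that is, the conditional density of $f_k$ given $\cF_{k-2}$, evaluated at $f_k$.
The integrability conditions of \citet{broecker} amount to
\begin{equation}
\label{equ:old}
\E\big(|\phi_1|^{4r} (1 + p_1)\big) < \infty \qquad \text{for some $r > 1$.}
\end{equation}
We will work instead with the stationary sequence of $\cF_{k-1}$--measurable variables
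\[
h_k := \sigma_k^2 \, p_k,
\qquad \text{where } \sigma_k^2 := \E(\phi_k^2 | \cF_{k-1}).
\]

\subsection{The uniform central limit theorem}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass} holds with $\lambda$ finite, and that
\begin{equation}
\label{equ:new}
\E\big(\phi_1^2 \, (1 + \log^+ h_1)^{\beta}\big) < \infty
\end{equation}
for some $\beta > 2$.
Then $W \circ G$ is continuous, and $\epU_n$ converges in distribution to $W \circ G$ with respect to the supremum norm on $\R$, and hence also in the Skorokhod space $D(\R)$.
\end{theorem}

As usual, convergence with respect to the supremum norm is understood in terms of outer expectations \citep[Ch.~18]{vaart}.
Br\"ocker's theorem, with the correction announced above, is a consequence.
To state it, let $\Phi_4 \geq 0$ be a $\mathcal{B}_{\R} \otimes \cF_{-1}$--measurable function with $\Phi_4(f_1, \omega) = \E(\phi_1^4 | f_1, \cF_{-1})$.
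The function taken to be bounded in the original proof is
\[
L_1(t) := \int_{-\infty}^t \ell \, \mathrm{d}\lambda,
\qquad \text{where } \ell(x)^2 := \E\big(\Phi_4(x, \omega)\, p(x, \omega)^2\big).
\]

\begin{corollary}
\label{cor}
Suppose that Assumption~\ref{ass} and condition~\eqref{equ:old} hold.
Then the conclusions of Theorem~\ref{thm:main} are true in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda$ is finite;
\item[(b)] $L_1$ is bounded;
\item[(c)] $\lambda$ is Lebesgue measure and $\E(\phi_1^2 (\log^+ |f_1|)^3) < \infty$.
\end{enumerate}
If $\lambda$ is merely finite on bounded sets, then $W \circ G$ is continuous and the convergence holds with respect to the supremum norm on every compact interval.
\end{corollary}

Section~\ref{sec:example} shows that these qualifications cannot simply be omitted.
If $\E\phi_1^2 > 0$, the conclusion of Theorem~\ref{thm:main} and the ergodic theorem give the universal null distribution on which the tests are based:
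\[
\Big(\frac{1}{n} \sum_{k=1}^n \phi_k^2\Big)^{-1/2} \sup_{\zeta \in \R} |\epU_n(\zeta)|
\longrightarrow \sup_{t \in [0,1]} |W(t)|
\qquad \text{in distribution.}
\]

\subsection{The method}

We regard $\epU_n$ as the distribution function of a signed measure with mass $\phi_k / \sqrt{n}$ at $f_k$.
Passing from fine to coarse dyadic cells, we merge these masses in pairs, always moving the lighter onto the heavier.
The cost of each round is governed by the lighter masses, and hence by the \emph{products} of the masses in neighbouring cells.

Such a product is a martingale in time, because each forecast falls into only one cell.
If only every second time step is used, the whole past of this martingale is known at time $k-2$, when $f_k$ still has a density.
If moreover $h_k \leq K$, its variance can be bounded in one line.
The terms with $h_k > K$ are martingale differences in their own right, since $h_k$ is predictable, and their total variance is small.

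\section{An example with artificial data}
\label{sec:example}

A forecaster who performs a binary search, steered by past errors, can place all positive errors on one side of some threshold and all negative errors on the other.
This device is classical in online learning \citep{littlestone}, and \citet{qiao} apply it to calibration.
We embed it into a stationary process.

\begin{proposition}
\label{prop}
There are processes satisfying Assumption~\ref{ass} with $|\phi_k| = 1$ and $p \leq 1$, and hence condition~\eqref{equ:old}, for which $\sup_{\zeta} |\epU_n(\zeta)| \to \infty$ in probability.
One can arrange either that $f_k \in [0,1]$, so that $\epU_n$ is not tight in $D(\R)$, or that $\lambda$ is Lebesgue measure on $\R$.
\end{proposition}

\begin{proof}
Fix $3/2 \leq \kappa < 2$ and $1/2 < \gamma < 1/\kappa$, and let $J_m = (u_m, v_m]$, $m \geq 1$, be disjoint nonempty bounded intervals.
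Divide time into blocks whose lengths are independent, with distribution $q_m \propto m^{-1-\kappa}$.
A block of length $m$ starts with the search interval $J = J_m$.
At each time $k$ in the block, draw $f_k$ uniformly from the middle third of $J$, and draw an independent fair sign $\phi_k$.
Then replace $J$ by its right third if $\phi_k = 1$, and by its left third if $\phi_k = -1$.

The triples $(m, J, \phi_k)$ form an irreducible Markov chain on a countable set.
It is positive recurrent since the mean block length $\bar{m}$ is finite, and we take its stationary version.
As $f_k$ is a function of this chain and of an independent i.i.d.\ sequence, $(\phi_k, f_k)$ is stationary and ergodic.
Clearly $\E(\phi_k | \cF_{k-1}) = 0$.
Given the past and the current pair $(m, J)$, the forecast $f_k$ is uniform on a subinterval of $J_m$ of length at least $3^{-m} |J_m|$.
Its conditional density with respect to
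\[
\lambda(\mathrm{d}x) := \sum_{m} 3^m |J_m|^{-1} \cf\{x \in J_m\} \, \mathrm{d}x
\]
is thus at most one, and remains so when we condition on $\cF_{k-2}$ only.

Number the blocks that start after time zero consecutively, and put $N = \lfloor n / (2\bar{m}) \rfloor$.
Each of the following events has probability tending to one.
\begin{enumerate}
\item The block containing time zero has length at most $n^{\gamma}$, and blocks $1, \ldots, N$ end by time $n$. This follows from the law of large numbers.
\item One of the blocks $1, \ldots, N$ has a length $m > n^{\gamma}$. This fails with probability at most $\exp(-c' n^{1 - \kappa\gamma})$ for some $c' > 0$ and large $n$.
\item No two of the blocks $1, \ldots, n$ share a length exceeding $n^{\gamma}$. This fails with probability at most $n^2 \sum_{m > n^{\gamma}} q_m^2 = O(n^{2 - \gamma(1 + 2\kappa)})$.
\end{enumerate}
If all three occur, the block in the second event supplies all of the forecasts $f_1, \ldots, f_n$ that lie in $J_m$.
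Take $\zeta$ inside the interval that remains after its last step.
Throughout this block, $f_k \leq \zeta$ if and only if $\phi_k = 1$, whence
\[
\big(\epU_n(\zeta) - \epU_n(u_m)\big) - \big(\epU_n(v_m) - \epU_n(\zeta)\big) = m / \sqrt{n}.
\]
Therefore $\sup |\epU_n| \geq n^{\gamma - 1/2}/4$.
The two variants are obtained by taking $J_m = (2^{-m}, 2^{1-m}]$ and $|J_m| = 3^m$, respectively.
\end{proof}

The example also shows that the logarithm in~\eqref{equ:new} cannot be dispensed with.
In the first variant, use Lebesgue measure on $[0,1]$ as the reference measure instead.
Then $h_1 \leq 6^M$, where $M$ is the length of the block containing time one, and $\P(M = m) \propto m^{-\kappa}$.
So~\eqref{equ:new} holds for $\beta < \kappa - 1$.
Since $\kappa$ can be close to two, Theorem~\ref{thm:main} would be false for any $\beta < 1$.

\section{Conclusions}
\label{sec:conclusions}

Tightness of the cumulative forecast errors follows from a variance calculation and a deterministic merging argument.
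Little more than a second moment of the errors is needed, but some quantitative control of the conditional density relative to a finite measure is essential.
Whether Theorem~\ref{thm:main} holds for $1 \leq \beta \leq 2$ is not decided here.
The proof applies equally if $p_k$ is the conditional density given $\cF_{k-d}$ for some fixed $d > 2$, with residue classes modulo $d$ in place of even and odd times.
Larger lead times are not covered, since the errors then need not be martingale differences.

\appendix

\section{Proof of the uniform central limit theorem}
\label{apx:uclt}

Two textbook results will be used.
The first is the central limit theorem of \citet{billingsley61} and \citet{ibragimov}: if $(X_k)$ is a stationary, ergodic, square integrable martingale difference sequence, then $n^{-1/2} \sum_{k=1}^n X_k$ is asymptotically normal with mean zero and variance $\E X_1^2$.
The second is the characterisation of weak convergence in the supremum norm \citep[Thm.~18.14]{vaart}.
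Bounded random functions $\epU_n$ converge in distribution to a tight limit if and only if their finite dimensional distributions converge and, for all $\epsilon, \eta > 0$, there is a finite partition $\cD$ of their domain with
\begin{equation}
\label{equ:tight}
\limsup_{n \to \infty} \P^*\Big( \max_{I \in \cD} \sup_{s, t \in I} |\epU_n(t) - \epU_n(s)| \geq \epsilon \Big) \leq \eta.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Finite dimensional distributions}
The martingale differences $X_k = \phi_k \sum_i c_i \cf\{f_k \leq t_i\}$ have variance $\sum_{i,j} c_i c_j G(t_i \wedge t_j)$.
By the Cram\'er--Wold device, the finite dimensional distributions of $\epU_n$ therefore converge to those of $W \circ G$.
The function $G$ is bounded and monotone, and it is continuous because the law of $f_1$ has no atoms.
Hence $W \circ G$ is continuous and has a tight law.
As tight laws are determined by their finite dimensional distributions, only~\eqref{equ:tight} remains to be shown.

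\paragraph{Merging point masses}
Let $\mu$ be the sum of $\lambda$ and the standard normal distribution, and put $c := \mu(\R)$.
Let $\cD_j$ be the partition of $\R$ into $2^j$ left-open intervals, or cells, of equal $\mu$--measure.
Then $\lambda(I) \leq c\, 2^{-j}$ for $I \in \cD_j$, each such $I$ splits into two cells $I^-, I^+ \in \cD_{j+1}$, and any two points lie in different cells once $j$ is large.
For a finitely supported signed measure $Z$, define
\begin{align*}
m_j(Z) &:= \max_{I \in \cD_j} |Z(I^-)| \wedge |Z(I^+)|, \\
\osc_j(Z) &:= \sup \{ |Z(A)| : A \text{ is an interval contained in a cell of } \cD_j \}.
\end{align*}

\begin{lemma}
\label{lem:merge}
We have $\osc_j(Z) \leq \max_x |Z(\{x\})| + 4 \sum_{i \geq j} m_i(Z)$.
\end{lemma}

\begin{proof}
Choose $N > j$ such that $\cD_N$ separates the atoms of $Z$, and proceed in rounds $i = N-1, \ldots, j$.
At the start of round $i$, each $I \in \cD_i$ contains at most two atoms, with masses $Z(I^-)$ and $Z(I^+)$.
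If there are two, move the one of smaller absolute mass onto the other, breaking ties arbitrarily.
An interval $A$ cuts at most two cells of $\cD_i$, so the round changes its mass by at most $2 m_i(Z)$.
The final measure $\tilde{Z}$ thus satisfies
\[
|Z(A) - \tilde{Z}(A)| \leq 2 \sum_{i \geq j} m_i(Z)
\]
for all intervals $A$, including single points.
If $A$ lies in a cell of $\cD_j$, then $\tilde{Z}(A) = \tilde{Z}(\{x\})$ for some $x$.
Now apply the last display to both $A$ and $\{x\}$.
\end{proof}

\paragraph{The variance calculation}
Let $S$ consist of either the even or the odd integers in $[1, n]$, and from now on put $Z := n^{-1/2} \sum_{k \in S} \phi_k \delta_{f_k}$.

\begin{lemma}
\label{lem:variance}
For all $n$, $j$ and $K > 0$,
\[
\E\, m_j(Z) \leq \big(c K 2^{-j}\, \E \phi_1^2\big)^{1/4} + \big(\E (\phi_1^2 \cf\{h_1 > K\})\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $Z = Z' + Z''$, where $Z'$ collects the terms with $h_k \leq K$.
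Bounding a minimum by a geometric mean, and maxima by sums, we get
\begin{equation}
\label{equ:split}
m_j(Z) \leq \Big( \sum_{I \in \cD_j} Z'(I^-)^2 Z'(I^+)^2 \Big)^{1/4} + \Big( \sum_{I \in \cD_{j+1}} Z''(I)^2 \Big)^{1/2}.
\end{equation}
Since $h_k$ and $f_k$ are $\cF_{k-1}$--measurable, each $Z''(I)$ is a sum of martingale differences.
By orthogonality, the second sum in~\eqref{equ:split} has expectation at most $\E(\phi_1^2 \cf\{h_1 > K\})$.

Turning to the first sum, note that $p_k > 0$ almost surely, and that $h_k \leq K$ means $\sigma_k^2 \leq K / p_k$.
Conditioning on $\cF_{k-1}$ first, we obtain for any interval $J$ that
\begin{equation}
\label{equ:key}
\E\big(\phi_k^2 \cf\{h_k \leq K, f_k \in J\} \,\big|\, \cF_{k-2}\big)
\leq K\, \E\big(p_k^{-1} \cf\{f_k \in J\} \,\big|\, \cF_{k-2}\big)
\leq K \lambda(J),
\end{equation}
because the conditional density cancels.
Fix $I \in \cD_j$.
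Let $a_k$ and $b_k$ be the contributions of time $k \in S$ to $Z'(I^-)$ and $Z'(I^+)$, and let $A_k$ and $B_k$ be the sums of the respective contributions of strictly earlier times.
As $a_k b_k = 0$,
\begin{equation}
\label{equ:product}
Z'(I^-) Z'(I^+) = \sum_{k \in S} (a_k B_k + b_k A_k).
\end{equation}
By the choice of $S$, both $A_k$ and $B_k$ are $\cF_{k-2}$--measurable.
With $\nu(J) := \E(\phi_1^2 \cf\{f_1 \in J\})$, the estimate~\eqref{equ:key} and orthogonality give
\[
\E (a_k B_k)^2 \leq n^{-1} K \lambda(I^-)\, \E B_k^2 \leq n^{-1} c K 2^{-j} \nu(I^+),
\]
and likewise for $b_k A_k$, with $\nu(I^-)$ in place of $\nu(I^+)$.
All the terms $a_k B_k$ and $b_k A_k$ in~\eqref{equ:product} are mutually orthogonal, since they are martingale differences and $a_k b_k = 0$.
Therefore
\[
\E\big(Z'(I^-)^2 Z'(I^+)^2\big) \leq c K 2^{-j} \nu(I),
\]
and the first sum in~\eqref{equ:split} has expectation at most $c K 2^{-j}\, \E \phi_1^2$.
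Jensen's inequality completes the proof.
\end{proof}

\paragraph{Tightness}
Take $K = 2^{j/2}$ in Lemma~\ref{lem:variance}.
By~\eqref{equ:new} and Markov's inequality, $\E\, m_j(Z) \leq C j^{-\beta/2}$ for $j \geq 1$, where $C$ depends on neither $n$ nor $j$.
The forecasts $f_k$, $k \in S$, are almost surely distinct, since $f_k$ has an atomless law given $\cF_{k-2}$ and the earlier ones are $\cF_{k-2}$--measurable.
Hence, for every $\epsilon > 0$,
\[
\E \max_x Z(\{x\})^2 \leq \frac{1}{n}\, \E \max_{1 \leq k \leq n} \phi_k^2 \leq \epsilon + \E(\phi_1^2 \cf\{\phi_1^2 > \epsilon n\}),
\]
so the left hand side tends to zero.
Lemma~\ref{lem:merge} now gives
\[
\limsup_{n \to \infty} \E \osc_j(Z) \leq 4C \sum_{i \geq j} i^{-\beta/2},
\]
which tends to zero as $j \to \infty$, because $\beta > 2$.
For $s < t$, the increment $\epU_n(t) - \epU_n(s)$ is the sum of $Z((s,t])$ over the two choices of $S$.
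Thus~\eqref{equ:tight} holds with $\cD = \cD_j$ for $j$ large, and Theorem~\ref{thm:main} is proved. \qed

\subsection{Proof of Corollary~\ref{cor}}

Put $\theta := 1/(2r - 1) \in (0, 1)$, so that $2 + 2\theta = 4r\theta$.
Conditioning on $\cF_0$ and using Jensen's inequality, we find
\[
\E(\phi_1^2 h_1^{\theta}) = \E\big((\sigma_1^{4r} p_1)^{\theta}\big) \leq \big(\E(|\phi_1|^{4r} p_1)\big)^{\theta} < \infty.
\]
So~\eqref{equ:old} implies~\eqref{equ:new} for every $\beta$, which settles~(a).

For the other cases, observe that if $w : \R \to (0, \infty)$ is $\lambda$--integrable, then $\lambda$ may be replaced by the finite measure $w \, \mathrm{d}\lambda$, which turns $h_1$ into $h_1 / w(f_1)$.
In case~(b), sigma finiteness allows us to choose such a $w$ with $w \geq \ell$ almost everywhere.
Then
\[
\E\Big(\phi_1^2 \frac{h_1}{w(f_1)}\Big)
= \E\Big(\sigma_1^4 \frac{p_1}{w(f_1)}\Big)
\leq \E\Big(\phi_1^4 \frac{p_1}{w(f_1)}\Big)
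= \int \frac{\ell^2}{w} \, \mathrm{d}\lambda
\leq \int \ell \, \mathrm{d}\lambda < \infty,
\]
and Theorem~\ref{thm:main} applies.
In case~(c) it applies with $w(x) = (1 + x^2)^{-1}$ and $\beta = 3$.

Finally, if $\lambda([-R, R]) < \infty$, choose $w$ equal to one on $[-R, R]$.
The tightness argument never uses that the process generates the filtration.
It therefore applies to the errors $\phi_k \cf\{|f_k| \leq R\}$ with the same $\cF_k$, and yields~\eqref{equ:tight} for $\epU_n$ restricted to $[-R, R]$.
The convergence of the finite dimensional distributions and the continuity of $G$ did not require $\lambda$ to be finite. \qed

\end{document}
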